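\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\lowr}{\underline{r}_{N,T}}

\title{The price of fixed effects under unknown nonlinearities in panel data:
Minimax rates for control function and instrumental variable parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A panel data model with additive individual effects and an unknown function of
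$d$ continuous variables is usually estimated by differencing out the effects
and learning the function. We show that the effects can still slow down every
estimator by a power of the sample size. Suppose that the function has H\"older
smoothness $s$, the errors are homoskedastic, and $2\le T\le N$. Suppose also
that the observations of an individual are i.i.d.\ given an unobserved type,
with design densities bounded above and below, and that the pooled design density
is $s$-smooth if $s>1$. Then the minimax rate for the error variance is
\[
(NT)^{-1/2}+(NT)^{-4s/(4s+d)}+(NT^2)^{-2s/d},
\]
up to a factor $(NT)^{o(1)}$. The third term is absent when the effects are
known, and it dominates when $s<d/4$ and $T<N^{(d-4s)/(8s)}$. The same rate holds
for the control function coefficient of a triangular model with a strong
nonlinear first stage, and for the slope of a partially linear panel regression.
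In the partially linear panel IV model it determines how strong the instrument
must be. The lower bound holds with normal errors and an exactly uniform pooled
design. The rate is attained, up to logarithms, by a series estimator in short
panels and by a new cross-fitted matching estimator in longer panels.
\end{abstract}

\section{Introduction}

Triangular panel data models with additive individual effects are a standard tool
when a regressor is endogenous and part of the confounding is constant over time.
\citet{Avila2025} points out that a linear first stage can make a strong
instrument look weak, and studies the model
\begin{equation}\tag{A}\label{modelA}
\begin{aligned}
y_{it}&=x_{it}\beta_o+\alpha_{i,y}+\varepsilon_{it},\qquad
\varepsilon_{it}=\rho_ou_{it}+\omega_{it},\\
x_{it}&=g_o(w_{it})+\alpha_{i,x}+u_{it},
\end{aligned}
\end{equation}
for $i\le N$ and $t\le T$. Here $w_{it}$ is a vector of $d$ instruments and $g_o$
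is unknown. That paper obtains a $\sqrt N$-consistent estimator of $\beta_o$ and
measures instrument strength by a generalized concentration parameter $\pi_o$. It
leaves open the large sample behavior of the estimator of $\rho_o$, which is
visibly attenuated in its simulations. It also suggests letting covariates enter
the structural equation nonparametrically. The simplest such model, with
covariates $w_{it}$ and a scalar instrument $z_{it}$, is
\begin{equation}\tag{B}\label{modelB}
\begin{aligned}
y_{it}&=x_{it}\beta_o+f_o(w_{it})+\alpha_{i,y}+\varepsilon_{it},\\
x_{it}&=z_{it}\gamma_o+g_o(w_{it})+\alpha_{i,x}+u_{it},\\
z_{it}&=m_o(w_{it})+\alpha_{i,z}+v_{it}.
\end{aligned}
\end{equation}
Models of this kind are estimated with machine learning by \citet{Baiardi2026}.
The case $x_{it}=z_{it}$ is the partially linear panel regression of
\citet{BaltagiLi2002}.

An example is the effect of air pollution on test scores, with $w_{it}$ a vector
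of weather variables. The place where a child lives shifts the level of
pollution, which is the individual effect. It also shifts the distribution of the
weather that the child experiences. A fixed effects analysis leaves the relation
between these two shifts unspecified.

Since differencing removes the effects exactly, it is natural to expect these
problems to be as easy as their cross-sectional versions with $n=NT$
observations. This paper shows that they are not, and it finds the size of the
loss. Under the assumptions of Section \ref{S_setup}, the minimax rate for
$\rho_o$ in model \eqref{modelA}, and for $\beta_o$ in model \eqref{modelB} with
a strong instrument, is
\begin{equation}\label{rate}
r_{N,T}=n^{-1/2}+n^{-4s/(4s+d)}+(NT^2)^{-2s/d},
\end{equation}
up to a factor $n^{o(1)}$, where $s$ is the smoothness of the unknown functions.
The main restrictions are homoskedasticity, $T\le N$, independence over time
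given an individual type, bounded design densities, and a smooth pooled density
if $s>1$. The first two terms of \eqref{rate} are familiar from cross sections.
The third is an incidental parameter cost. It depends on $NT^2$, which is the
order of the number of pairs of observations that share an individual.

The paper makes three contributions. First, it proves that no estimator avoids
the third term. For fixed $T$ and $s<d/4$, the best rate is $N^{-2s/d+o(1)}$,
against $N^{-4s/(4s+d)}$ with known effects. In particular, no modification of
the estimator of $\rho_o$ can be uniformly $\sqrt N$-consistent in this range.

Second, it gives an estimator that attains \eqref{rate} up to logarithms for all
$2\le T\le N$. The individual effects therefore stop affecting the exponent of
the rate when $T$ reaches $N^{(d-4s)/(8s)}$.

Third, it shows that unknown nonlinearities can make an instrument too weak even
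when they are not ignored. In model \eqref{modelB} with fixed $T$ and $s<d/4$,
uniformly consistent estimation of $\beta_o$ requires the concentration parameter
$N\gamma_o^2$ to grow like $N^{1-4s/d}$, up to a factor $N^{o(1)}$. Divergence
alone is not enough.

Section \ref{S_lit} discusses related work. Section \ref{S_setup} states the
assumptions, and Section \ref{S_id} explains the source of the loss. Section
\ref{S_est} describes the estimator, and Section \ref{S_prop} gives the theorems.
Section \ref{S_comp} compares rates, and Section \ref{S_concl} concludes. Proofs
are in the Appendix.

\section{Other related literature}\label{S_lit}

The closest work concerns the error variance in cross-sectional nonparametric
regression. On a regular grid the minimax rate is $n^{-1/2}+n^{-2s/d}$
\citep{CaiLevineWang2009}. A random design contains unusually close pairs of
points. For $s\le1$ these improve the rate to $n^{-1/2}+n^{-4s/(4s+d)}$
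\citep{Robins2008,Shen2020}. \citet{AronowLopatto2026} determine the minimax
exponent for $s>1$ when the design density is bounded above and below but not
smooth. That rate is still faster than the grid rate. We find that in a short
panel the individual effects remove the whole polynomial gain from a random
design, even if the pooled density is known. To our knowledge, the third term of
\eqref{rate} has not appeared before.

The paper is also related to the incidental parameter problem
\citep{NeymanScott1948,HahnNewey2004}, and to two-way fixed effects regression,
where precision depends on the connectivity of a bipartite graph
\citep{JochmansWeidner2019,KSS2020}. In that literature the graph is given. Here
the researcher chooses it by deciding which values of $w_{it}$ count as close.

Several of our tools are borrowed. The series estimator is standard
\citep{DonaldNewey1994,CJN2018}. The matching estimator combines matched
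differences \citep{Muller2003}, twicing kernels \citep{NeweyHsiehRobins2004}, and
two independent nuisance fits \citep{NeweyRobins2018}. The lower bound uses
moment matching \citep{Lepski1999}. \citet{VerzelenGassiat2018} and
\citet{KongValiant2018} match spectral moments to study the residual variance of
a linear model with unknown design covariance, and \citet{AronowLopatto2026}
match density-weighted moments. The comparison of a hidden-label model with a
Markov process on a tree comes from the study of stochastic block models
\citep{MosselNeemanSly2015}. What we add is a Gaussian process on the graph of
individuals and design points for which finitely many moment conditions make two
panel models exactly indistinguishable.

\section{The Setup}\label{S_setup}

Every reduced form equation of models \eqref{modelA} and \eqref{modelB} has the
form
\begin{equation}\label{core}
x_{it}=g_o(w_{it})+\alpha_i+u_{it},\qquad i\le N,\quad t\le T,
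\end{equation}
where $x_{it}$ and $w_{it}\in[0,1]^d$ are observed. We study this equation first.
We fix $s>0$, $d\ge1$ and $C_o\ge40$, and write $n=NT$ and $\ell=\log n$. Limits
are taken as $N\to\infty$, with $T$ either fixed or growing.

\begin{assumption}\label{A_data}
$2\le T\le N$, and individuals are i.i.d. Each has an unobserved type $a_i$, and
$\alpha_i$ is a function of $a_i$. Given $a_i$, the pairs $(w_{it},u_{it})$ are
i.i.d.\ over $t$, and $w_{it}$ has a density $p_i=p(\cdot\mid a_i)$ with
$1/C_o\le p_i\le C_o$.
\end{assumption}

The type may have any dimension. Neither the size of $\alpha_i$ nor its relation
to $p_i$ is restricted.

\begin{assumption}\label{A_errors}
$\E[u_{it}\mid w_{it},a_i]=0$, $\E[u_{it}^2\mid w_{it},a_i]=\sigma_u^2$, and
$\E[u_{it}^4\mid w_{it},a_i]\le C_o$.
\end{assumption}

Unlike \citet{Avila2025}, we do not require bounded errors, so normal errors are
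allowed.

Let $\mathcal H(s,C)$ be the set of functions whose derivatives of order at most
$\lceil s\rceil-1$ are bounded by $C$, and whose derivatives of order
$\lceil s\rceil-1$ are H\"older with exponent $s-\lceil s\rceil+1$ and constant
$C$.

\begin{assumption}\label{A_smooth}
$g_o\in\mathcal H(s,C_o)$. If $s>1$, the pooled density $p_o=\E p_i$ also belongs
to $\mathcal H(s,C_o)$.
\end{assumption}

The condition on $p_o$ separates the cost of the individual effects from the cost
of a rough pooled design, which already arises in a cross section. The individual
densities $p_i$ need not be smooth.

\begin{assumption}\label{A_struct}
In models \eqref{modelA} and \eqref{modelB}, Assumption \ref{A_data} holds for all
individual effects and for the vector of all errors. Given $(w_{it},a_i)$, this
vector has mean zero, a constant covariance matrix, and coordinates with fourth
moments at most $C_o$. Assumption \ref{A_smooth} holds for every unknown
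function, and $|\beta_o|\le C_o$. In addition:
\begin{itemize}
\item In model \eqref{modelA}, $\omega_{it}$ is uncorrelated with $u_{it}$,
$\sigma_u^2\ge1/C_o$, and $\E\Var(g_o(w_{it})\mid a_i)\ge1/C_o$.
\item In model \eqref{modelB}, $v_{it}$ is uncorrelated with
$(u_{it},\varepsilon_{it})$, $\Var(v_{it})\ge1/C_o$, and
$\mu\le|\gamma_o|\le C_o$, where $\mu\in(0,1]$ may depend on $(N,T)$.
\end{itemize}
\end{assumption}

Thus the instruments are strong in model \eqref{modelA}, and may be weak in model
\eqref{modelB}.

\subsection{Estimands}

We consider $\sigma_u^2$ in \eqref{core}, $\rho_o$ in \eqref{modelA}, and
$\beta_o$ in \eqref{modelB}. We also consider the generalized concentration
parameter, which in model \eqref{modelA} equals
\[
\pi_o=(T-1)\,\E\Var(g_o(w_{it})\mid a_i)/\sigma_u^2 .
\]
For a parameter $\vartheta$, the \emph{minimax error} $\cR(\vartheta)$ is the
infimum of the numbers $t$ for which some estimator satisfies
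$P(|\hat\vartheta-\vartheta|>t)\le1/5$ under every distribution allowed by the
assumptions. All $O_p$ statements are uniform over these distributions and over
$T$.

\section{Identification}\label{S_id}

The variance is identified by
$2\sigma_u^2=\E\Var(x_{i2}-x_{i1}\mid w_{i1},w_{i2})$. Applying this to sums and
differences of the observed variables identifies the covariance matrix $\Sigma$
of the reduced form errors. Then
\begin{equation}\label{ident}
\rho_o=\Sigma_{xy}/\Sigma_{xx}-\beta_o\ \text{ in model \eqref{modelA}},\qquad
\beta_o=\Sigma_{zy}/\Sigma_{zx}\ \text{ in model \eqref{modelB}}.
\end{equation}
In model \eqref{modelA}, $\beta_o$ is identified by the instruments.

The difficulty is in the sample, and we describe it informally here. Divide the
cube into cells of side $h$. Form a graph whose vertices are the individuals and
the cells, with one edge for each observation. A difference within a cell nearly
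removes $g_o$ but leaves the individual effects. A difference within an
individual removes the effect but leaves $g_o$. A linear contrast removes both
only if it is a combination of cycles of the graph.

An individual shares a cell with about $NT^2h^d$ others. Cycles therefore
disappear once $h$ is well below $(NT^2)^{-1/d}$. At that resolution the squared
approximation error $h^{2s}$ is the third term of \eqref{rate}.

This reasoning does not prove a lower bound. Products of within residuals at
nearby points are informative even when the graph has no cycles. They estimate
moments of $g_o$ that are weighted by the unknown dependence between $w_{it}$ and
$a_i$, and longer paths give further moments. Theorem \ref{T_lower} shows that
all this information improves the rate by at most a factor $n^{o(1)}$.

\section{Estimation}\label{S_est}

The estimators use $s$ and $C_o$.

\subsection{Short panels or smooth functions}

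Regress $x_{it}$ on individual dummies and on piecewise polynomials of degree
$\lceil s\rceil-1$ in $w_{it}$. Use the finest partition into equal cubes that
gives at most $n/4$ polynomial regressors. Let $\hat\sigma_S^2$ be the residual
sum of squares divided by the residual degrees of freedom.

\subsection{Longer panels}

Fix a smooth function $\chi\ge0$, not identically zero, with compact support in
$(0,1)^d$. If $s\le1$, let $K$ be the uniform density on $[-1,1]^d$. If $s>1$,
let $K=2k-k*k$, where $k$ is bounded, even and compactly supported, integrates to
one, and has vanishing moments of orders $1,\dots,\lceil s\rceil$. Put
$K_h=h^{-d}K(\cdot/h)$, and define
\[
\kappa_h(w,w')=\chi(w)\chi(w')K_h(w-w'),\qquad
D_{it,jt'}(v)=(x_{it}-v_i)-(x_{jt'}-v_j),\quad v\in\mathbb R^N .
\]
Let $m=\lceil\ell^2\rceil$ and suppose $T\ge2m+3$. Form $2m+3$ disjoint blocks of
$T_0=\lfloor T/(2m+3)\rfloor$ periods each, and set
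\[
h=\max\{(NT_0)^{-2/(4s+d)},\ (NT_0^2)^{-1/d}\}.
\]

\noindent\textbf{First Step.} Take blocks $B_0,\dots,B_m$. Let
$\hat\alpha_i^{(0)}$ be the mean of $x_{it}$ over $B_0$. For $l=1,\dots,m$, set
\begin{equation}\label{update}
\hat\alpha_i^{(l)}=\hat\alpha_i^{(l-1)}+\frac{\eta}{NT_0^2}
\sum_{j\ne i}\sum_{t,t'\in B_l}\kappa_h(w_{it},w_{jt'})\,
D_{it,jt'}(\hat\alpha^{(l-1)}),
\end{equation}
where $\eta>0$ is a sufficiently small constant. Call the result $\hat\alpha^1$.
Repeat the procedure on $m+1$ other blocks to obtain $\hat\alpha^2$.

\medskip
\noindent\textbf{Second Step.} On the remaining block $B$, compute
\begin{equation}\label{match}
\hat\sigma_M^2=
\frac{\sum_{i\ne j}\sum_{t,t'\in B}\kappa_h(w_{it},w_{jt'})\,
D_{it,jt'}(\hat\alpha^1)\,D_{it,jt'}(\hat\alpha^2)}
{2\sum_{i\ne j}\sum_{t,t'\in B}\kappa_h(w_{it},w_{jt'})}.
\end{equation}

The starting value estimates $\alpha_i+\int g_op_i$, and the updates remove the
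second term, up to a constant common to all individuals. Each update uses a new
block, so no bias arises from inverting a random matrix. The estimated effects may
remain noisy, but their noise averages out in \eqref{match} because the two fits
are independent.

We set $\hat\sigma^2=\hat\sigma_M^2$ if $s<d/4$ and $T\ge2m+3$, and
$\hat\sigma^2=\hat\sigma_S^2$ otherwise.

\subsection{Structural parameters}

Estimate $\Sigma_{xy}$ by one quarter of the difference between the variance
estimates for $x+y$ and $x-y$, and treat the other entries in the same way. In
model \eqref{modelB}, let $\hat\beta$ be $\hat\Sigma_{zy}/\hat\Sigma_{zx}$
truncated to $[-C_o,C_o]$. In model \eqref{modelA}, let
$S_{xy}=\{N(T-1)\}^{-1}\sum_{i,t}(x_{it}-\bar x_i)(y_{it}-\bar y_i)$, define
$S_{xx}$ likewise, and set
\[
\hat\rho=\frac{\hat\Sigma_{xy}}{\hat\Sigma_{xx}}
-\frac{S_{xy}-\hat\Sigma_{xy}}{S_{xx}-\hat\Sigma_{xx}},\qquad
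\hat\pi=(T-1)\Big(\frac{S_{xx}}{\hat\Sigma_{xx}}-1\Big).
\]

\section{Large sample properties}\label{S_prop}

Below, $c$ and $C$ are positive constants that depend only on $(s,d,C_o)$ and on
the fixed choices in Section \ref{S_est}, and $N$ is sufficiently large.

\begin{theorem}[Upper bound]\label{T_upper}
Under Assumptions \ref{A_data} to \ref{A_smooth}:
\begin{enumerate}
\item[(i)] $\hat\sigma_S^2-\sigma_u^2=O_p(n^{-1/2}+n^{-2s/d})$.
\item[(ii)] $\hat\sigma^2-\sigma_u^2=O_p(\ell^2r_{N,T})$. The factor $\ell^2$ can
be dropped if $s\ge d/4$ or $T$ is fixed.
\item[(iii)] If the $\alpha_i$ are observed, there is an estimator with error
$O_p(n^{-1/2}+n^{-4s/(4s+d)})$.
\end{enumerate}
\end{theorem}

The proof is in Subsection \ref{P_upper}. The next theorem is the main result.

\begin{theorem}[Lower bound]\label{T_lower}
There is a constant $C$ for which the following holds. Let
\[
\lowr=\max\Big\{n^{-1/2},\ \ \ell^{-4}n^{-4s/(4s+d)},\ \
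e^{-C\sqrt{\ell\log\ell}}\,(NT^2)^{-2s/d}\Big\}.
\]
For every $0<\Delta\le\lowr$ there are two priors on the distributions satisfying
Assumptions \ref{A_data} to \ref{A_smooth}, one with $\sigma_u^2=1$ and one with
$\sigma_u^2=1+\Delta$, such that the two implied laws of the data are within $1/2$
in total variation. Consequently $\cR(\sigma_u^2)\ge\lowr/2$.

Under both priors the errors are normal and independent of the design and the
types, and $p_o\equiv1$. The H\"older norm of $g_o$ and $\sup|p_i-1|$ tend to zero
uniformly.
\end{theorem}

The proof is in Subsection \ref{P_lower}. Together, the two theorems give
\[
\cR(\sigma_u^2)=r_{N,T}\;n^{o(1)}.
\]
The third term of \eqref{rate} is the largest exactly when $s<d/4$ and
$T<N^{(d-4s)/(8s)}$. If $s<d/12$, this covers every $T\le N$.

\begin{theorem}[Control function coefficient, concentration parameter and
structural slope]\label{T_struct}
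Let Assumption \ref{A_struct} hold.
\begin{enumerate}
\item[(i)] In model \eqref{modelA},
$c\,\lowr\le\cR(\rho_o)\le C\ell^2r_{N,T}$. If $T$ is fixed and $s<d/4$, then
also $\cR(\pi_o)=N^{-2s/d+o(1)}$.
\item[(ii)] In model \eqref{modelB},
\[
c\min\{1,\lowr/\mu\}\le\cR(\beta_o)\le C\min\{1,\ell^2r_{N,T}/\mu\}.
\]
With $\mu=1$, these bounds also hold in the submodel $x_{it}=z_{it}$.
\end{enumerate}
The upper bounds are attained by $\hat\rho$, $\hat\pi$ and $\hat\beta$.
\end{theorem}

The proof is in Subsection \ref{P_struct}.

\begin{remark}
The lower bounds apply to every larger model. Examples are models that also allow
time effects, individual trends, or serial dependence.
\end{remark}

The factor $e^{-C\sqrt{\ell\log\ell}}$ in Theorem \ref{T_lower} cannot be replaced
by a power of $\ell$.

\begin{proposition}\label{P_sub}
Let Assumptions \ref{A_data} to \ref{A_smooth} hold with $s<d/4$. Suppose that
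$\ell^3\le T\le N^{(d-4s)/(8s)-\iota}$ for a fixed $\iota>0$. Then
$\cR(\sigma_u^2)\le e^{-c\sqrt\ell}(NT^2)^{-2s/d}$, where $c>0$ may also depend
on $\iota$.
\end{proposition}

The proof is in Subsection \ref{P_subproof}.

\section{Comparison with cross-fitted control function estimation}\label{S_comp}

The estimator of $\rho_o$ in \citet{Avila2025} regresses structural residuals on
cross-fitted first stage residuals. Take $T=2$, let $\hat u_i$ be the residual of
the differenced first stage, and let $\mathrm{MSE}$ be the mean squared error of
the learner. Given the training sample,
\[
\frac{\E[\hat u_i(\varepsilon_{i2}-\varepsilon_{i1})]}{\E[\hat u_i^2]}
=\rho_o\,\frac{2\sigma_u^2}{2\sigma_u^2+\mathrm{MSE}} .
\]
The attenuation is thus of the order of the MSE, whose best worst-case order is
$N^{-2s/(2s+d)}$ \citep{Stone1982}. This is also the order of the usual remainder
bound for orthogonal scores \citep{Chernozhukov2018}. Table \ref{tab} shows how
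much of this error can be removed by a better estimator, and how much is due to
the individual effects.

\begin{table}[ht]\centering
\caption{Rates for $\rho_o$ with fixed $T$ and $s<d/4$, up to factors $N^{o(1)}$}
\label{tab}
\medskip
\begin{tabular}{lcc}\toprule
 & General & $s=2$, $d=16$\\ \midrule
Attenuation with a rate-optimal learner & $N^{-2s/(2s+d)}$ & $N^{-1/5}$\\
Minimax rate, unknown effects & $N^{-2s/d}$ & $N^{-1/4}$\\
Attainable rate, known effects & $N^{-4s/(4s+d)}$ & $N^{-1/3}$\\ \bottomrule
\end{tabular}
\end{table}

In a short panel, the series estimator with a degrees of freedom correction
already has the optimal exponent. When $T$ grows and the third term of
\eqref{rate} dominates, the matching estimator improves on the series bound by a
factor $T^{2s/d}$, up to logarithms.

\section{Conclusions}\label{S_concl}

Additive individual effects add the term $(NT^2)^{-2s/d}$ to the minimax rate of
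several semiparametric panel parameters. The term is harmless when $s\ge d/4$.
Otherwise it determines the exponent of the rate until $T$ reaches
$N^{(d-4s)/(8s)}$, and it raises the instrument strength that is needed when
covariates enter nonparametrically.

Our bounds determine the exponent but not the exact subpolynomial factor. For
growing $T$, the upper bound uses conditional independence over time and, if
$s>1$, a smooth pooled density. We do not know the rate without these conditions.
We have not studied adaptation to $s$, confidence intervals, or finite sample
performance.

\section{Appendix}

\subsection{Notation}

For vectors in $\mathbb R^N$, $\langle v,v'\rangle_N=N^{-1}\sum_iv_iv_i'$, with
norm $\|\cdot\|_N$. A vector is \emph{centered} if its coordinates sum to zero.
For functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to
$L^2(\mathbb R^d)$, and functions on the cube are extended by zero. Distances
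between design points are measured in the maximum norm.

\subsection{Proof of Theorem \ref{T_upper}}\label{P_upper}

\subsubsection{The series estimator}

Condition on the design and the types. Let $A$ be the projection onto the residual
space, so that $\operatorname{tr}A\ge n-N-n/4\ge n/4$. Let $g$ be the vector of
the $g_o(w_{it})$. Then $x'Ax=g'Ag+2g'Au+u'Au$. Taylor's theorem gives
$g'Ag\le Cn^{1-2s/d}$. The errors are conditionally independent, so
\[
\Var(g'Au)\le Cn,\qquad \E[u'Au]=\sigma_u^2\operatorname{tr}A,\qquad
\Var(u'Au)\le C\operatorname{tr}(A^2)\le Cn .
\]
This proves (i). It also proves (ii) and (iii) when $s\ge d/4$. When $s<d/4$, we
have $n^{-2s/d}\le T^{1/2}(NT^2)^{-2s/d}$, which proves (ii) for $T<2m+3$.

\subsubsection{Three lemmas}

From now on $s<d/4$, and expectations are conditional on the types. Let
$\bar p=N^{-1}\sum_ip_i$. Unconditionally, $\|\bar p-p_o\|_2^2$ has mean at most
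$C/N$. We may therefore work on the event $\|\bar p-p_o\|_2\le N^{-1/4}$. For a
bandwidth $h\to0$ and a block length $T_0$, put
\[
\epsilon_h=h^s+\|\bar p-p_o\|_2,\qquad \nu=\frac1{T_0}+\frac1{NT_0^2h^d}.
\]
Let $\E_{ij}$ denote expectation over independent $w\sim p_i$ and $w'\sim p_j$.
Define
\begin{gather*}
\kappa_{ij}=\E_{ij}\kappa_h(w,w'),\qquad
\bar\kappa_i=\frac1N\sum_j\kappa_{ij},\qquad
(\cL v)_i=\frac1N\sum_j\kappa_{ij}(v_i-v_j),\\
b_i=\frac1N\sum_j\E_{ij}\big[\kappa_h(w,w')\{g_o(w)-g_o(w')\}\big],\\
Q_g=\frac1{2N^2}\sum_{i\ne j}\E_{ij}\big[\kappa_h(w,w')\{g_o(w)-g_o(w')\}^2\big].
\end{gather*}
The matrix $\cL$ is symmetric and annihilates constants. The summands of $b_i$
are antisymmetric in $(i,j)$, so the term $j=i$ vanishes and $b$ is centered.

\begin{lemma}\label{L_pop}
We have $|\kappa_{ij}|\le C$, $\bar\kappa_i\ge c$, $|b_i|\le C\epsilon_h$ and
$|Q_g|\le C(\epsilon_h^2+1/N)$. For centered $v$,
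$c\|v\|_N^2\le\langle v,\cL v\rangle_N\le C\|v\|_N^2$.
\end{lemma}

\begin{proof}
The upper bounds on $\kappa_{ij}$ and $\cL$ follow from $\int|K|<\infty$. If
$s\le1$, then $\kappa_{ij}\ge c$, and $|g_o(w)-g_o(w')|\le Ch^s$ wherever
$\kappa_h(w,w')\neq0$. All claims follow in that case.

Let $s>1$. Put $Rf=f-k_h*f$ with $k_h=h^{-d}k(\cdot/h)$. The operator $R$ is
self-adjoint and uniformly bounded on $L^2$, and $K_h*f=f-R^2f$. Let
$q=\chi\bar p$. The functions $g_o^j\chi p_o$, $j=0,1,2$, have bounded H\"older
norm on $\mathbb R^d$. Hence $\|R(g_o^jq)\|_2\le C\epsilon_h$. Expanding the
definitions gives
\begin{align*}
b_i&=\langle\chi p_i,\ R^2(g_oq)-g_oR^2q\rangle,\\
Q_g&=\|R(g_oq)\|_2^2-\langle R(g_o^2q),Rq\rangle+O(1/N),\\
\bar\kappa_i&=\langle\chi p_i,q\rangle+O(\epsilon_h),
\end{align*}
where $O(1/N)$ accounts for the terms $i=j$. These prove the bounds on $b_i$,
$Q_g$ and $\bar\kappa_i$.

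Finally, let $q_v=N^{-1}\sum_iv_i\chi p_i$. Since
$\langle q_v,K_h*q_v\rangle=\|q_v\|_2^2-\|Rq_v\|_2^2\le\|q_v\|_2^2$,
\begin{align*}
\langle v,\cL v\rangle_N&=\frac1N\sum_i\bar\kappa_iv_i^2-\langle q_v,K_h*q_v\rangle\\
&\ge\frac1{2N^2}\sum_{i,j}(v_i-v_j)^2\langle\chi p_i,\chi p_j\rangle
-C\epsilon_h\|v\|_N^2 .
\end{align*}
The last claim follows because $\langle\chi p_i,\chi p_j\rangle\ge c$ and
$\epsilon_h\to0$.
\end{proof}

\begin{lemma}\label{L_var}
Let $O_{it}=(w_{it},u_{it})$. Suppose that the functions $F_{ij}$ satisfy
$\E[F_{ij}(O_{it},O_{jt'})^2\mid w_{it},w_{jt'}]\le A_{ij}$ for constants
$A_{ij}$. For a block $B$ of length $T_0$,
\[
\Var\Big(\frac1{N^2T_0^2}\sum_{i\ne j}\sum_{t,t'\in B}
\kappa_h(w_{it},w_{jt'})F_{ij}(O_{it},O_{jt'})\Big)
\le\frac{C\nu}{N^3}\sum_{i\ne j}A_{ij}.
\]
\end{lemma}

\begin{proof}
The $O_{it}$ are independent. Each summand has second moment at most
$Ch^{-d}A_{ij}$. By the Cauchy--Schwarz inequality with weight $|\kappa_h|$, its
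conditional mean given either argument has second moment at most $CA_{ij}$. In the
Hoeffding decomposition of the unnormalized sum, the degenerate part therefore has
variance at most $CT_0^2h^{-d}\sum A_{ij}$. The linear part has variance at most
\[
CT_0\sum_i\Big\{T_0\sum_{j\neq i}(A_{ij}^{1/2}+A_{ji}^{1/2})\Big\}^2
\le CNT_0^3\sum_{i\neq j}A_{ij}.
\]
Dividing by $N^4T_0^4$ gives the result.
\end{proof}

\begin{lemma}\label{L_final}
Let $e^1,e^2$ be the centered versions of $\alpha-\hat\alpha^1$ and
$\alpha-\hat\alpha^2$. Suppose that they are i.i.d., independent of block $B$, and
have mean $\bar e$. Suppose that for some $H\ge1$ and all $v\in\mathbb R^N$,
\begin{equation}\label{H}
\max_i\E(e_i^1)^2\le H,\qquad
\Var\langle v,e^1\rangle_N\le H\nu\|v\|_N^2/N .
\end{equation}
If $\nu/N\to0$, then
$\hat\sigma_M^2-\sigma_u^2=
O_p\big(\epsilon_h^2+\|\bar e\|_N^2+1/N+H\sqrt{\nu/N}\big)$.
\end{lemma}

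\begin{proof}
Write $\hat\sigma_M^2-\sigma_u^2=U_1/U_0$. Here $U_0$ and $U_1$ are the normalized
sums of Lemma \ref{L_var} with $F_{ij}=1$ and with
$F_{ij}=\frac12D_{it,jt'}(\hat\alpha^1)D_{it,jt'}(\hat\alpha^2)-\sigma_u^2$. By
Lemmas \ref{L_pop} and \ref{L_var}, $U_0\ge c$ with probability tending to one.

Given $(e^1,e^2)$, Lemma \ref{L_var} applies to $U_1$ with
$A_{ij}=C\{1+(e_i^1-e_j^1)^2\}\{1+(e_i^2-e_j^2)^2\}$. The conditional variance of
$U_1$ thus has expectation at most $CH^2\nu/N$. The conditional mean is
\[
\Lambda(e^1,e^2)=Q_g+\langle b,e^1+e^2\rangle_N+\langle e^1,\cL e^2\rangle_N .
\]
Lemma \ref{L_pop} gives
$|\Lambda(\bar e,\bar e)|\le C(\epsilon_h^2+\|\bar e\|_N^2+1/N)$. Moreover,
\[
\Lambda(e^1,e^2)-\Lambda(\bar e,\bar e)
=\langle b+\cL e^2,e^1-\bar e\rangle_N+\langle b+\cL\bar e,e^2-\bar e\rangle_N .
\]
By independence and \eqref{H}, this has second moment at most $CH^2\nu/N$.
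\end{proof}

\subsubsection{The matching estimator}

For (iii), use \eqref{match} with the true effects, all $T$ periods, and
$h=n^{-2/(4s+d)}$. Lemma \ref{L_final} applies with $e^1=e^2=0$ and
$\nu/N=n^{-1}+n^{-2}h^{-d}$. The claim follows because $1/N\le n^{-1/2}$.

For (ii), the choice of $h$ ensures $\nu\le2$. Let $e^{(l)}$ be the centered
version of $\alpha-\hat\alpha^{(l)}$. The increment in \eqref{update} is centered,
and it does not change when a constant is added to $\hat\alpha^{(l-1)}$. Hence
\begin{equation}\label{rec}
e^{(l)}=(I-\eta\cL)e^{(l-1)}-\eta b-\eta\xi^{(l)},
\end{equation}
where $\xi^{(l)}$ is centered and has mean zero given the earlier blocks. Write
$e=e^{(l-1)}$ and let $\E'$ denote expectation given those blocks. Lemma
\ref{L_var}, with $F_{ij}=v_iD_{it,jt'}(\hat\alpha^{(l-1)})$, gives
\begin{equation}\label{xi}
\E'\langle v,\xi^{(l)}\rangle_N^2\le\frac{C\nu}{N^2}\sum_iv_i^2(1+e_i^2+\|e\|_N^2).
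\end{equation}
In particular, $\E'(\xi_i^{(l)})^2\le C\nu(1+e_i^2+\|e\|_N^2)$.

For small $\eta$, the matrix $I-\eta\cL$ has norm at most $1-c\eta$ on centered
vectors. Also $|(\cL e)_i-\bar\kappa_ie_i|\le C\|e\|_N$. By convexity of the
square,
\begin{align}
\E'\|e^{(l)}\|_N^2&\le(1-c\eta)\|e\|_N^2+C\eta+C\eta^2\nu(1+\|e\|_N^2),\notag\\
\E'(e_i^{(l)})^2&\le(1-c\eta)e_i^2+C\eta(1+\|e\|_N^2)
+C\eta^2\nu(1+e_i^2+\|e\|_N^2).\label{coord}
\end{align}
The starting value $e^{(0)}$ satisfies \eqref{H} with $H=C$, because the
individual means are independent. Choose $\eta$ so that $2C\eta\le c/2$. The first
inequality then gives $\sup_l\E\|e^{(l)}\|_N^2\le C$, and the second gives
$\sup_{l,i}\E(e_i^{(l)})^2\le C$.

The $\xi^{(l)}$ are martingale differences. By \eqref{rec} and \eqref{xi},
\[
\Var\langle v,e^{(m)}\rangle_N\le\frac{C\nu}N\|v\|_N^2
\Big\{1+\eta^2\sum_{l\ge0}(1-c\eta)^{2l}\Big\}.
\]
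So \eqref{H} holds with $H=C$. Taking means in \eqref{rec} gives
\[
\|\E e^{(m)}\|_N\le C(1-c\eta)^m+C\|b\|_N\le C\epsilon_h ,
\]
since $m\ge\ell^2$. Lemma \ref{L_final} now yields
\[
\hat\sigma_M^2-\sigma_u^2=
O_p\big(h^{2s}+1/N+(NT_0)^{-1/2}+(NT_0)^{-1}h^{-d/2}\big)=O_p(r_{N,T_0}).
\]
Finally, $T_0\ge cT/\ell^2$ and $4s<d$ imply $r_{N,T_0}\le C\ell^2r_{N,T}$. \qed

\subsection{Proof of Proposition \ref{P_sub}}\label{P_subproof}

Let $m'=\lfloor(s\iota\ell/d)^{1/2}\rfloor$, and use $2(m+m')+3$ blocks of equal
length $T_0\ge cT/\ell^2$. In each of the two fits, perform $m$ updates with
bandwidth $h_0=(NT_0^2)^{-1/d}$. Then perform $m'$ updates with
$h_1=h_0e^{-m'/d}$. Use $h_1$ in \eqref{match}. For this bandwidth,
$1\le\nu\le2e^{m'}$.

By the preceding proof, after the first $m$ updates \eqref{H} holds with $H=C$, and
the mean error has norm at most $C\epsilon_{h_0}$. By \eqref{rec} to
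\eqref{coord}, each further update multiplies $H$ by at most $C\nu$. At the end,
\[
H\sqrt\nu\le(Ce^{m'})^{m'+2}=n^{s\iota/d+o(1)},\qquad
\|\bar e\|_N\le C(1-c\eta)^{m'}\epsilon_{h_0}+C\epsilon_{h_1}.
\]
Lemma \ref{L_final} bounds the error by
$O_p(e^{-cm'}h_0^{2s}+n^{s\iota/d+o(1)}N^{-1/2})$. We have
$h_0^{2s}\le C\ell^2(NT^2)^{-2s/d}$. The upper limit on $T$ and $N\ge n^{1/2}$ give
$N^{-1/2}\le n^{-2s\iota/d}(NT^2)^{-2s/d}$. The result follows after decreasing
$c$. \qed

\subsection{Proof of Theorem \ref{T_lower}}\label{P_lower}

It is enough to treat each of the three terms of $\lowr$ separately. Steps 1 to 6
treat the third term, and Step 7 treats the other two.

\medskip
\noindent\textbf{Step 1. Random fields.} Define $J$, $\lambda$, $h$ and
$\theta_1,\dots,\theta_J>0$ by
\[
J=\big\lceil\sqrt{\ell/\log\ell}\,\big\rceil,\qquad
\lambda=e^{-1}n^{-2/J}=NT^2(8h)^d,\qquad \theta_j^2=j\ell^{-8}.
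\]
For large $N$ we have $2\le J\le\sqrt\ell$ and $h^{-d}\le n^3$. Also
$J\lambda\to0$.

Fix a smooth function $\phi$ supported in $(-1,1)^d$ such that
$\sum_{k\in\mathbb Z^d}\phi(\cdot-k)^2=1$. For $j\le J$, let
\[
G_j(w)=\sum_k\zeta_{jk}\,\phi(w/h-k),
\]
where the sum is over the $O(h^{-d})$ terms that do not vanish on the cube. Write
$G=(G_1,\dots,G_J)$. The types $a_i$ will be vectors in $\mathbb R^J$. Let $\Pi$ be
the law under which all $\zeta_{jk}$ and $a_{ij}$ are independent standard normal.
Under $\Pi$, $G(w)\sim N(0,I_J)$, and each $G_j$ has a correlation function
$\varrho(w,w')$ that vanishes at distances of $2h$ or more.

For $a,v\in\mathbb R^J$, define the Mehler kernel
\[
M(a,v)=\prod_{j\le J}(1-\theta_j^2)^{-1/2}
\exp\Big\{\frac{2\theta_ja_jv_j-\theta_j^2(a_j^2+v_j^2)}{2(1-\theta_j^2)}\Big\}.
\]
It is symmetric, and $M(a,\cdot)$ is the density of
$\bigotimes_jN(\theta_ja_j,1-\theta_j^2)$ relative to $N(0,I_J)$. In particular,
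it integrates to one in each argument against $N(0,I_J)$. Moreover,
\begin{equation}\label{logM}
|\log M(a,v)|\le C\theta_J(J+|a|^2+|v|^2).
\end{equation}
Let $\cE$ be the event that all $|\zeta_{jk}|$ and $|a_{ij}|$ are at most $\ell$.
On $\cE$, \eqref{logM} gives $M(a_i,G(w))=1+O(1/\ell)$ uniformly in $i$ and $w$.

\medskip
\noindent\textbf{Step 2. The two priors.} Both priors use the same design. The
coefficients $\zeta$ are drawn once, as independent standard normals conditioned
to lie in $[-\ell,\ell]$. They index the distribution of the data. The coordinates
of each type are drawn in the same way. Put
\[
A(a)=\int M(a,G(w))\,dw-1,\qquad \bar M(w)=\E_aM(a,G(w)),
\]
where $\E_a$ integrates over the law of a type and the integral is over the cube.
Define
\[
p(w\mid a)=M(a,G(w))-A(a)-\Big\{\bar M(w)-\int\bar M\Big\}.
\]
Then $\int p(w\mid a)\,dw=1$ and $\E_ap(w\mid a)=1$. The value $\bar M(w)$ is the
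ratio of the probabilities of $[-\ell,\ell]^J$ under
$\bigotimes_jN(\theta_jG_j(w),1-\theta_j^2)$ and under $N(0,I_J)$. Hence
$\bar M=1+O(n^{-2})$ and $p(w\mid a)=1+O(1/\ell)$.

Next define
\[
\psi_j=\frac{(-1)^{J-j}}{2^{J-1}(1-\theta_j^2)^2}\binom{J-1}{j-1},\qquad j\le J,
\]
so that $\sum_j|\psi_j|\le2$. A finite difference of order $J-1$ annihilates
polynomials of degree at most $J-2$. Applied to $j\mapsto1/(1-j\tau)$ at $j=1$, it
gives $(J-1)!\,\tau^{J-1}/\prod_{j\le J}(1-j\tau)$. With $\tau=\ell^{-8}$, we
obtain
\begin{gather}
\sum_j\psi_j(1-\theta_j^2)^2\theta_j^{2l}=0,\qquad 0\le l\le J-2,\label{mom}\\
\Gamma:=\sum_j\psi_j(1-\theta_j^2)\ge(2\ell^8)^{-J}.\label{gap}
\end{gather}
Let $\psi_j^+$ and $\psi_j^-$ be the positive and negative parts of $\psi_j$. For
$0<\delta\le h^s\ell^{-2}$, the two priors set
\[
g^\pm(w)=\delta\sum_j\sqrt{\psi_j^\pm}\,G_j(w),\qquad
\alpha_i^\pm=-\delta\sum_j\sqrt{\psi_j^\pm}\,\theta_ja_{ij}.
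\]
They use independent normal errors with variances $\sigma_+^2=1$ and
$\sigma_-^2=1+\delta^2\Gamma$. The H\"older norm of $g^\pm$ is at most
$C\delta h^{-s}\ell\sqrt J=o(1)$. So the assumptions and the additional properties
stated in the theorem hold. The observations are
\begin{equation}\label{obs}
x_{it}=\delta\sum_j\sqrt{\psi_j^\pm}\,V_{j,it}+u_{it},\qquad
V_{j,it}=G_j(w_{it})-\theta_ja_{ij}.
\end{equation}
By varying $\delta$, the difference $\delta^2\Gamma$ takes every positive value up
to
\[
h^{2s}\ell^{-4}\Gamma\ge c\,(NT^2)^{-2s/d}\,n^{-4s/(dJ)}\,\ell^{-4}(2\ell^8)^{-J}
\ge e^{-C\sqrt{\ell\log\ell}}(NT^2)^{-2s/d}.
\]
Let $P$ be the joint law of $(\zeta,a,\mathbf w)$, where $\mathbf w=(w_{it})$. It
is common to both priors. We shall find a law $Q$, close to $P$, under which the
two versions of \eqref{obs} give the same law of the data.

\medskip
\noindent\textbf{Step 3. The graph.} Call two distinct observations \emph{linked}
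if their design points are at distance less than $4h$. A \emph{cluster} is a
connected component of this relation. Form the bipartite multigraph whose vertices
are the individuals and the clusters. Each observation is an edge joining its
individual to its cluster. Let $\cF$ be the set of designs for which this
multigraph is a forest, with at most $J$ individuals in each tree.

Let $U$ be the law under which the $w_{it}$ are i.i.d.\ uniform. We claim that
$U(\cF)\to1$. Under $U$, any prescribed acyclic set of $q$ links is present with
probability at most $(8h)^{dq}$.

Suppose that the multigraph has a cycle, possibly a double edge. In each cluster
on the cycle, join the entering and leaving observations by a simple path of
links. This gives a cyclic list $(i_l,t_l,t_l')_{l\le q}$, with $q\ge1$, in which
$(i_l,t_l')$ is linked to $(i_{l+1},t_{l+1})$. At interior points of the paths,
$t_l=t_l'$. The $q$ links form disjoint paths, and there are at most $(NT^2)^q$
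such lists. A cycle therefore has probability at most
$\sum_{q\ge1}\lambda^q\to0$.

Suppose that a component has more than $J$ individuals. Then there is a tree on
$J+1$ individuals, each of whose $J$ edges is realized by a link. These links are
acyclic. By Cayley's formula, the probability of this event is at most
\[
\binom N{J+1}(J+1)^{J-1}\{T^2(8h)^d\}^J\le N(e\lambda)^J\le1/n .
\]
This proves the claim.

\medskip
\noindent\textbf{Step 4. A Gaussian process on the forest.} Fix
$\mathbf w\in\cF$, put $M_{it}=M(a_i,G(w_{it}))$, and define
\[
dQ_{\mathbf w}=\prod_{i,t}M_{it}\;d\Pi .
\]
Attach the variable $a_i$ to individual $i$. Attach to each cluster the
coefficients $\zeta_{jk}$ whose bump is nonzero at one of its points. Different
clusters have disjoint sets of coefficients. Call the remaining coefficients
\emph{free}.

Each factor $M_{it}$ depends only on the variables at the two ends of an edge. It
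integrates to one over the variables at either end. Integrating out leaves one at
a time gives the following facts.
\begin{enumerate}
\item[(a)] $Q_{\mathbf w}$ is a probability measure. By the form of its density it
is a centered Gaussian law, with independence across $j$. Different trees and the
free coefficients are mutually independent. The variables at any one vertex, and
the free coefficients, are i.i.d.\ standard normal.
\item[(b)] Deleting the edge $(i,t)$ splits its tree into the individual's side
and the cluster's side. Given all variables on the individual's side,
$G_j(w_{it})\sim N(\theta_ja_{ij},1-\theta_j^2)$. For any other point $w'$ of that
cluster, $G_j(w')$ then has mean $\varrho(w_{it},w')\theta_ja_{ij}$.
\item[(c)] Given all variables on the cluster's side, $a_{ij}$ has mean
$\theta_jG_j(w_{it})$.
\end{enumerate}
The second statement in (b) holds because $M_{it}$ depends on the cluster only
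through $G(w_{it})$.

\medskip
\noindent\textbf{Step 5. Exact equivalence.} We compute the covariances of the
$V_{j,it}$ under $Q_{\mathbf w}$. By (b), $V_{j,it}$ has variance $1-\theta_j^2$,
and it has mean zero given the individual's side. By (c), its mean given the
cluster's side is $(1-\theta_j^2)G_j(w_{it})$.

Take two distinct edges $(i,t)$ and $(i',t')$. Their covariance is zero if they
lie in different trees, or if either lies on the individual's side of the other.
In the remaining case,
\[
\E[V_{j,it}V_{j,i't'}]=(1-\theta_j^2)^2\,\E[G_j(w_{it})G_j(w_{i't'})].
\]
In this case $i\ne i'$, and the path between the two clusters passes through some
number $l$ of other individuals. So $0\le l\le J-2$. By (b) and (c), each
individual on the path contributes a factor $\theta_j^2$, and each cluster
contributes a value of $\varrho$. In every case, therefore,
\[
\E[V_{j,it}V_{j,i't'}]=\varrho_*\,(1-\theta_j^2)^2\theta_j^{2l},
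\]
where $\varrho_*$ and $l\le J-2$ depend on $\mathbf w$ and on the two edges, but
not on $j$.

Now generate $x$ by \eqref{obs}, with $(\zeta,a)\sim Q_{\mathbf w}$. For either
sign, $x$ is a centered Gaussian vector. The off-diagonal entries of the two
covariance matrices agree by \eqref{mom}. The diagonal entries agree because
$\sigma_-^2-\sigma_+^2=\delta^2\Gamma$.

Let $Q$ be the law that draws $\mathbf w$ from $U(\cdot\mid\cF)$ and then
$(\zeta,a)$ from $Q_{\mathbf w}$. We have shown that under $Q$ the two signs give
exactly the same law of $(\mathbf w,x)$.

\medskip
\noindent\textbf{Step 6. $Q$ is close to $P$.} By (a) and a union bound,
$Q_{\mathbf w}(\cE^c)\le n^{-4}$. Let $Q'=Q(\cdot\mid\cE)$. Relative to
$\Pi\otimes U$, the law $P$ has density at least
$1_{\cE}\prod_{i,t}p(w_{it}\mid a_i)$. Since $-\log(1-y)\le y+y^2$ for
$|y|\le1/2$, on $\cE$ we have
\[
\log\frac{M_{it}}{p(w_{it}\mid a_i)}\le\frac{A(a_i)}{M_{it}}+CA(a_i)^2+Cn^{-2}.
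\]
It follows that
\begin{equation}\label{KL}
\KL(Q'\,\|\,P)\le-\log\{U(\cF)Q(\cE)\}+\frac Cn
+\frac1{Q(\cE)}\sum_{i,t}\E_Q\Big[1_{\cE}\Big\{\frac{A(a_i)}{M_{it}}+CA(a_i)^2\Big\}\Big].
\end{equation}

Fix $\mathbf w\in\cF$, and write $A(a_i)=\int Y_i(w')\,dw'$ with
$Y_i(w')=M(a_i,G(w'))-1$. Say that a point $w'$ \emph{touches} a cluster if it is
at distance less than $2h$ from one of its points. A point touches at most one
cluster, because links have range $4h$. The vector $G(w')$ depends only on the
coefficients of that cluster and on free coefficients. By (a), it is $N(0,I_J)$
under $Q_{\mathbf w}$. The points that touch a given tree have volume at most
$JT(4h)^d$.

If $w'$ does not touch the tree of $i$, then $G(w')$ is independent of
$(a_i,M_{it})$. Hence
\[
\E_{Q_{\mathbf w}}[Y_i(w')/M_{it}]=0 .
\]
Now fix any $w'$. Suppose that $w''$ touches neither the tree of $i$ nor a tree
touched by $w'$, and is at distance at least $2h$ from $w'$. Then $G(w'')$ is
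independent of $(a_i,G(w'))$. Hence
\[
\E_{Q_{\mathbf w}}[Y_i(w')Y_i(w'')]=0 .
\]
In each case the excluded points have volume at most $CJTh^d$, and on $\cE$ the
integrand is bounded by a constant.

By \eqref{logM}, $\E M(a,v)^{\pm4}\le C$ whenever $a$ and $v$ are each
$N(0,I_J)$, whatever their dependence. Both integrands thus have bounded second
moments. Inserting $1_{\cE}$ changes the two zero expectations by at most
$CQ_{\mathbf w}(\cE^c)^{1/2}\le Cn^{-2}$. Integrating over $w'$ and $w''$, we find
that each summand in \eqref{KL} is at most $C(JTh^d+n^{-2})$. Therefore
\[
\KL(Q'\,\|\,P)\le o(1)+CJNT^2h^d\le o(1)+CJ\lambda\to0 .
\]
By Pinsker's inequality, and because $Q(\cE)\to1$, the total variation distance
between $P$ and $Q$ tends to zero. For each sign, $x$ is generated from
$(\zeta,a,\mathbf w)$ by the same rule under $P$ and $Q$. By Step 5, the total
variation distance between the two laws of the data tends to zero.

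\medskip
\noindent\textbf{Step 7. The other two terms.} These arguments are standard. Take
a uniform i.i.d.\ design and $\alpha_i=0$.

If $\Delta\le n^{-1/2}$, take $g_o=0$. The divergence between the two normal
samples is at most $n\Delta^2/4\le1/4$, so their total variation distance is below
$1/2$.

If $\Delta\le\ell^{-4}n^{-4s/(4s+d)}$, construct $G_1$ with $h=n^{-2/(4s+d)}$.
Compare $(g_o,\sigma_u^2)=(\sqrt\Delta\,G_1,1)$ with $(0,1+\Delta)$. With
untruncated coefficients and given the design, the two laws are centered normal.
Their covariance matrices are $I+\Delta\boldsymbol\varrho$ and $(1+\Delta)I$,
where $\boldsymbol\varrho$ is the correlation matrix of $G_1$ at the design
points. The eigenvalues of the ratio are at least $1/2$. So the divergence is at
most
\[
\Delta^2\,\E\|\boldsymbol\varrho-I\|_F^2\le\Delta^2n^2(4h)^d\to0 .
\]
Conditioning the coefficients to lie in $[-\ell,\ell]$ changes the law by $o(1)$,
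and makes the H\"older norm of $g_o$ at most $C/\ell$.

Finally, suppose that an estimator has error at most $t<\Delta/2$ with probability
at least $4/5$ under every distribution. It gives a test between the two priors
whose error probabilities sum to at most $2/5$. This is impossible when the total
variation distance is at most $1/2$. \qed

\subsection{Proof of Theorem \ref{T_struct}}\label{P_struct}

\noindent\textbf{Upper bounds.} Sums and differences of the observed variables
satisfy Assumptions \ref{A_data} to \ref{A_smooth} with a larger constant. By
Theorem \ref{T_upper}, $\hat\Sigma-\Sigma=O_p(\ell^2r_{N,T})$.

In model \eqref{modelB}, $|\Sigma_{zx}|=|\gamma_o|\Var(v_{it})\ge\mu/C_o$. By
\eqref{ident} and the truncation,
$|\hat\beta-\beta_o|\le C\min\{1,\|\hat\Sigma-\Sigma\|/\mu\}$.

In model \eqref{modelA}, let $S_{gg}$ be the sample within variance of
$g_o(w_{it})$. It is an average of $N$ bounded i.i.d.\ variables with mean at least
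$1/C_o$. So $S_{gg}\ge c$ with probability tending to one. The variance bounds used
for the series estimator, applied to the within projection, give
\[
S_{xx}=S_{gg}+\Sigma_{xx}+O_p(n^{-1/2}),\qquad
S_{xy}=\beta_oS_{gg}+\Sigma_{xy}+O_p(n^{-1/2}).
\]
The second ratio in $\hat\rho$ is therefore $\beta_o+O_p(\ell^2r_{N,T})$, and
\eqref{ident} gives the bound for $\hat\rho$. For fixed $T$,
\begin{equation}\label{Sxx}
S_{xx}=\sigma_u^2\{1+\pi_o/(T-1)\}+O_p(N^{-1/2}),
\end{equation}
which gives the bound for $\hat\pi$.

\medskip
\noindent\textbf{Lower bounds.} Let $X_{it}=g(w_{it})+\alpha_i+e_{it}$ be generated
by one of the priors of Theorem \ref{T_lower}, with error variance
$\sigma^2\in\{1,1+\Delta\}$. Let $\xi_{it}$ and $\xi_{it}'$ be additional
independent standard normal variables. The transformations below are the same under
both priors, so they cannot increase the total variation distance.

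For model \eqref{modelA}, take $\Delta=\lowr$ and set
\[
x_{it}=w_{it,1}+X_{it}+\xi_{it},\qquad y_{it}=\xi_{it},
\]
where $w_{it,1}$ is the first coordinate of $w_{it}$. The within variance of the
first stage tends to $1/12$, so Assumption \ref{A_struct} holds. Here $\beta_o=0$,
$\sigma_u^2=1+\sigma^2$ and $\rho_o=1/(1+\sigma^2)$. The two values of $\rho_o$
differ by at least $\Delta/6$, and the testing argument of Step 7 applies.

Let $T$ be fixed and $s<d/4$. Suppose that an estimator of $\pi_o$, which we may
take to be nonnegative, has error at most $t$ with probability at least $4/5$. By
\eqref{Sxx}, it yields an estimator of $\sigma_u^2$ with error at most
$C(t+N^{-1/2})$ with probability at least $0.78$. Since $2(0.22)<1/2$, the testing
argument forces $C(t+N^{-1/2})\ge\lowr/2$. As $N^{-1/2}=o(\lowr)$, we obtain
$t\ge c\,\lowr$.

For model \eqref{modelB}, take $\Delta=\min\{\mu,\lowr\}$ and set
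\[
z_{it}=X_{it}+\xi_{it},\qquad x_{it}=\mu z_{it}+\xi_{it}',\qquad
y_{it}=X_{it}-\xi_{it}.
\]
This is model \eqref{modelB} with $\gamma_o=\mu$, $m_o=g$, $g_o=0$,
$v_{it}=e_{it}+\xi_{it}$, $u_{it}=\xi_{it}'$, and
\[
\beta_o=\frac{\sigma^2-1}{\mu(\sigma^2+1)},\qquad f_o=(1-\beta_o\mu)g,\qquad
\varepsilon_{it}=e_{it}-\xi_{it}-\beta_o(\mu v_{it}+\xi_{it}').
\]
This value of $\beta_o$ makes $\varepsilon_{it}$ uncorrelated with $v_{it}$, and
$0\le\beta_o\le1/2$. So Assumption \ref{A_struct} holds. The two values of
$\beta_o$ differ by at least $\Delta/(3\mu)$, which proves the bound. For the
submodel $x_{it}=z_{it}$, take $\mu=1$ and omit $\xi_{it}'$. \qed

\end{document}
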